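# Load Balancing with Heavy-Tailed Update Gaps and Multiple Dispatchers: A Critical Age and Three Heavy-Traffic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Local-Estimation-Driven (LED) framework of Zhou, Shroff and Wierman, dispatchers route jobs using outdated queue length estimates. Their condition for heavy-traffic delay optimality forces the age of every estimate to have a geometric tail. We study heavy-tailed ages, with fixed numbers of servers and dispatchers and bounded arrivals and service per slot. We show that the steady states of a $\delta$-tilted LED policy are heavy-traffic delay optimal whenever one traffic-weighted quantile of the ages is uniformly integrable. Every individual age may have infinite mean.

We then analyze shortest-queue routing by equally loaded dispatchers that hold frozen snapshots, refreshed by independent renewal processes whose ages have a power tail of index $a$. Let $\kappa$ be the least number of dispatchers that can overload the slowest server, and assume that no group matches its rate exactly. If $\kappa a>1$, the policy is heavy-traffic delay optimal. If $\kappa a\le1$, its mean delay is infinite at all sufficiently high loads. We find the heavy-traffic tail asymptotics of the backlog, with an explicit constant, and its limit law in the three cases $\kappa a>1$, $\kappa a=1$ and $\kappa a<1$. Only the first law is exponential.

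## 1 Introduction

Large service systems spread their traffic over several dispatchers, and a dispatcher cannot poll every server for every job. It can instead store an estimate of each queue and refresh it occasionally. Vargaftik, Keslassy and Orda [2] proved that routing to the shortest estimated queue is stable when the expected estimation errors are bounded. Zhou, Shroff and Wierman [1] introduced the broader LED framework and gave conditions for delay optimality in heavy traffic.

The guarantee in [1] requires each estimate to be refreshed in each slot with conditional probability at least some $p>0$. Long silences are then exponentially rare. This excludes a dispatcher whose feedback is usually prompt but sometimes stops for a very long time. Such a dispatcher keeps sending jobs to a server that was short long ago. Adding dispatchers makes it more likely that one of them is in this state, but it also reduces the traffic that each can misdirect.

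This leads to two questions. *How heavy may the tail of the age of information be before delay optimality fails, and how does the answer depend on the number of dispatchers? When optimality fails, what replaces the exponential heavy-traffic limit?*

**Contributions.** We answer these questions for heterogeneous servers with bounded arrivals and service per slot.

First, we introduce the *critical age*, a traffic-weighted quantile of the dispatchers' ages. Its uniform integrability implies heavy-traffic delay optimality for the steady states of any $\delta$-tilted LED policy (Theorem 1). Updates may depend on each other and on the queues.

Second, we show that this condition is also necessary in a natural model (Theorem 2). Equally loaded dispatchers join the shortest queue of a frozen snapshot, which they refresh at independent renewal times with power-law gaps. Outside one borderline case, the backlog at high load has tail index $\gamma=\kappa a$, and optimality holds exactly when $\gamma>1$. For $N$ identical servers and $M$ dispatchers, with $M$ not a multiple of $N$, the criterion is $\lceil M/N\rceil a>1$. Thus enough dispatchers compensate for any power tail.

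Third, we determine the limit law of the backlog in that model as the spare capacity $\epsilon$ vanishes (Theorem 3). For $\gamma<1$ the backlog has order $\epsilon^{-1/\gamma}$, and its limit lies between two Fréchet laws and has explicit negative moments. A third law appears at $\gamma=1$.

There are two main difficulties. The queue imbalance can have infinite variance in the optimal regime, so the usual Cauchy–Schwarz step of the drift method is unavailable. We replace it by a sample-path bound. The exact results also require the probability that several stale dispatchers point to the same server. Their choices are dependent, and we compute this probability from a conditional flow balance.

**Related work.** Mitzenmacher [3] demonstrated herding under old information, and Lipshutz [4] posed the problem of designing good policies with delayed information. The result closest to Theorem 1 is Theorem 2 of [1], which builds on the tilted strategies of [5]. Luo and Zubeldia [6] prove delay optimality and an exponential limit for one dispatcher with periodic updates, and their optimality result allows periods $o(\epsilon^{-1/2})$. Diffusion limits under delayed or sparse information appear in [7, 8]. To our knowledge, the effect of heavy-tailed update gaps on the stationary backlog has not been determined. We use the drift method of Eryilmaz and Srikant [9] and the transform method of Hurtado-Lange and Maguluri [10].

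The principle that a queue's tail is set by the cheapest group of heavy-tailed sources able to overload it comes from the theory of on–off fluid queues; see Jelenković and Lazar [11] and Zwart, Borst and Mandjes [12]. The exponent $\kappa a$ is an instance of that principle. Here, however, the traffic is bounded, and the bursts are created and steered by feedback. The scale $\epsilon^{-1/\gamma}$ is familiar from heavy-tailed single-server queues [13], where the limit is a Mittag-Leffler law. Our limit is different because an existing backlog shields the system from short outages.

## 2 System Model and Preliminaries

### 2.1 System model

Time is slotted. There are $M\ge1$ dispatchers and $N\ge2$ servers.

**Arrivals.** Dispatcher $m$ receives $A^m(t)$ jobs in slot $t$. The vectors $(A^m(t))_m$ are i.i.d. over time, and $\mathbb E A^m(t)=\omega_m\lambda$. The shares $\omega_m>0$ are fixed and sum to one. We write $\omega(K)=\sum_{m\in K}\omega_m$.

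**Service.** Server $n$ can complete $S_n(t)$ jobs in slot $t$. These variables are i.i.d. over time, independent across servers and independent of the arrivals. Their means are $\mu_n>0$. Put
$$\mu=\sum_n\mu_n,\qquad \mu_{\min}=\min_n\mu_n,\qquad \delta_0=\mu_{\min}/\mu,\qquad \lambda=\mu-\epsilon .$$
Total arrivals and total offered service in a slot are each at most a constant $B$, independent of $\epsilon$. Their difference $Z(t)=\sum_mA^m(t)-\sum_nS_n(t)$ has mean $-\epsilon$. We assume $\mathbb E Z^2\to\zeta>0$ as $\epsilon\downarrow0$.

**Queue dynamics.** If $A_n(t)$ jobs are routed to server $n$, then
$$Q_n(t+1)=\big(Q_n(t)+A_n(t)-S_n(t)\big)^+=Q_n(t)+A_n(t)-S_n(t)+U_n(t).$$
Let $T=\sum_nQ_n$ be the backlog and $U=\sum_nU_n$ the unused service. Let $\mathbf Q_\perp=\mathbf Q-(T/N)\mathbf 1$, and call its Euclidean norm $D=\|\mathbf Q_\perp\|$ the imbalance. In one slot, $T$ and each $Q_n$ change by at most $B$, and $D$ changes by at most $2B$.

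The letters $c,C$ denote positive constants independent of $\epsilon$. Unused service requires a queue shorter than $B$, so
$$U(t)>0\quad\Longrightarrow\quad T(t)\le C(1+D(t)).\tag{1}$$

A *steady state* is a stationary version of the system, indexed by $t\in\mathbb Z$. If a stationary sequence has bounded increments, these have mean zero, as truncation shows. Applied to $T$, this gives
$$\mathbb E U=\epsilon.\tag{2}$$

**Definition 1** ([1, 9]). A policy is *heavy-traffic delay optimal* if its steady states satisfy $\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb ET\le\zeta/2$.

The constant $\zeta/2$ is the lower bound given by a single pooled server.

### 2.2 LED policies and the critical age

Dispatcher $m$ holds an estimate $\widetilde Q^m_n(t)$ of queue $n$. Its *age* $G^m_n(t)$ is zero when it has just been refreshed and otherwise grows by one per slot. We require
$$|\widetilde Q^m_n(t)-Q_n(t)|\le B\,G^m_n(t).\tag{3}$$
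This holds if estimates are frozen between updates. It also holds if a dispatcher adds its own jobs to its estimates, as in [2].

Given the history $\mathcal F_t$ at the start of slot $t$, dispatcher $m$ sends its batch to server $n$ with probability $P^m_n(t)$. The arrivals and offered service of slot $t$ are independent of $\mathcal F_t$ and of these choices. Put $\beta^m_n=P^m_n-\mu_n/\mu$ and $\operatorname{rng}(\mathbf y)=\max_ny_n-\min_ny_n$.

**Definition 2.** For $\delta\in(0,1]$, a policy is *$\delta$-tilted* if $\langle\beta^m(t),\widetilde{\mathbf Q}^m(t)\rangle\le-\delta\operatorname{rng}(\widetilde{\mathbf Q}^m(t))$ for all $m$ and $t$.

Every strategy that is $\delta$-tilted in the sense of [1] satisfies this inequality. Joining a shortest estimated queue (L-JSQ) satisfies it with $\delta=\delta_0$.

**Definition 3.** Let $G^m=\max_nG^m_n$ and $\varphi=\delta/(1+\delta-\delta_0)$. The *critical age* is
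$$H(t)=\max_{K:\ \omega(K)\ge\varphi}\ \min_{m\in K}G^m(t).$$

For L-JSQ we have $\varphi=\mu_{\min}/\mu$. In that case $H\ge x$ means that the dispatchers of age at least $x$ carry enough traffic, at full load, to fill the slowest server.

### 2.3 Renewal snapshots

**Definition 4.** The *L-JSQ-Renewal* model consists of the following assumptions.

- **(R1)** The vector $(A^1(t),\dots,A^M(t))$ is exchangeable. Write $\ell=\mu/M$ for the limiting load of one dispatcher.
- **(R2)** Each dispatcher refreshes all its estimates at once. It then picks a shortest queue uniformly at random and keeps this target, denoted $I_m(t)$, until its next refresh.
- **(R3)** The refresh times form independent renewal processes, independent of arrivals and service. Their common gap law $\tau$ is aperiodic and does not depend on $\epsilon$. For some $a,g>0$, the stationary age $G$ satisfies
$$\mathbb P(G=j)=\frac{\mathbb P(\tau>j)}{\mathbb E\tau}\sim a g\,j^{-1-a},\qquad\text{and hence}\qquad \overline G(j):=\mathbb P(G\ge j)\sim g\,j^{-a}.$$
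- **(R4)** The ratio $\mu_{\min}/\ell$ is not an integer.

In this model set
$$\kappa=\lceil\mu_{\min}/\ell\rceil,\qquad\gamma=\kappa a .$$
The critical age is the $\kappa$-th largest of the $M$ ages. Therefore $\mathbb P(H>x)$ has order $x^{-\gamma}$, and $\mathbb EH<\infty$ exactly when $\gamma>1$.

Let $\mathcal N^*=\{n:\mu_n<\kappa\ell\}$ be the set of servers that $\kappa$ dispatchers can overload. For $n\in\mathcal N^*$ define
$$\rho_n=\kappa\ell-\mu_n,\qquad \nu_n=\binom{\mu_n/\ell}{\kappa}=\frac1{\kappa!}\prod_{i=0}^{\kappa-1}\Big(\frac{\mu_n}{\ell}-i\Big),\qquad\Gamma=g^\kappa\sum_{n\in\mathcal N^*}\nu_n\rho_n^{1+\gamma}.$$
All these numbers are positive.

The limit laws involve one more function. While server $n$ is overloaded, server $i\ne n$ will drain at rate $v_{n,i}=\min(\mu_i,v_n)$, where $v_n$ is chosen so that $\sum_{i\ne n}v_{n,i}=\rho_n$. Such a choice exists because $\rho_n\le\mu-\mu_n$. For $u\in[0,1]$ put
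$$\sigma_n(u)=\min_{\emptyset\ne\mathcal S\subseteq\{1,\dots,N\}\setminus\{n\}}\frac{1-u+|\mathcal S|u/N}{\sum_{i\in\mathcal S}v_{n,i}},\qquad \psi(u)=\frac{g^\kappa}{\Gamma}\sum_{n\in\mathcal N^*}\nu_n\,\sigma_n(u)^{-1-\gamma}.$$
The function $\psi$ is continuous and nondecreasing, with $\psi(0)=1$.

If the service rates are equal, or if $\kappa\ge2$, then $\rho_n\le(N-1)\mu_{\min}$. In that case $v_{n,i}=\rho_n/(N-1)$, and simply
$$\psi(u)=(1-u/N)^{-1-\gamma}.\tag{4}$$

Finally, for a distribution function $F$ on $[0,\infty)$ and $y>0$, define
$$\mathcal KF(y)=\gamma\,y^{-1-\gamma}\int_{[0,y]}\psi(x/y)\,dF(x).$$

## 3 Main Results

We first give the general sufficient condition, then the exact results for renewal snapshots, and finally some examples.

### 3.1 A sufficient condition

**Theorem 1.** *Consider a $\delta$-tilted LED policy satisfying (3), with $\delta$ independent of $\epsilon$, and a steady state for each small $\epsilon$. If the critical ages $H^{(\epsilon)}$ are uniformly integrable, then $\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb ET\le\zeta/2$.*

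*Proof.* See Section 5.1. ∎

If the law of the ages does not depend on $\epsilon$, the hypothesis is just $\mathbb EH<\infty$. The update condition of [1] gives $\mathbb P(G^m_n\ge j)\le(1-p)^j$. Hence, within our model, Theorem 1 contains Theorem 2 of [1].

### 3.2 Necessity and limit laws

**Theorem 2.** *In the L-JSQ-Renewal model, a steady state exists for all sufficiently small $\epsilon$. For any choice of steady states,*
$$\mathbb P(T>x)\sim\frac{\Gamma}{\epsilon\,x^{\gamma}}\qquad\text{as }\ \epsilon\downarrow0\ \text{ and }\ \frac{x}{\max\{\epsilon^{-1/\gamma},\ \epsilon^{-1}\log(1/\epsilon)\}}\to\infty .\tag{5}$$
*If $\gamma>1$, the policy is heavy-traffic delay optimal. If $\gamma\le1$, then $\mathbb ET=\infty$ for all sufficiently small $\epsilon$.*

*Proof.* See Section 5.3. ∎

**Theorem 3.** *In the L-JSQ-Renewal model, let $b=1/\epsilon$ if $\gamma\ge1$ and $b=(\Gamma/\epsilon)^{1/\gamma}$ if $\gamma<1$. For any choice of steady states, $\mathbf Q/b$ converges in distribution to $(X/N)\mathbf 1$ as $\epsilon\downarrow0$. The distribution function $F$ of $X$ is as follows.*

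*(a) If $\gamma>1$, it is exponential with mean $\zeta/2$.*

*(b) If $\gamma=1$, it is the unique distribution function with $F(0)=0$ that is $C^2$ on $(0,\infty)$ and solves*
$$\tfrac{\zeta}{2}F''+F'=\Gamma\,\mathcal KF .$$

*(c) If $\gamma<1$, it is the unique distribution function with $F(0)=0$ that is $C^1$ on $(0,\infty)$ and solves $F'=\mathcal KF$. Moreover,*
$$e^{-\psi(1)y^{-\gamma}}\le F(y)\le e^{-y^{-\gamma}},\qquad \mathbb E X^{-k\gamma}=\prod_{j=1}^k\Big(\gamma\int_0^1u^{j\gamma-1}\psi(u)\,du\Big)^{-1}\quad(k\ge1).\tag{6}$$

*Proof.* See Section 5.4. ∎

**High-level proof idea.** While fewer than $\kappa$ dispatchers are stale, the others keep the queues balanced. Suppose instead that $\kappa$ dispatchers remain stuck on server $n\in\mathcal N^*$ for a time $s$, starting from a balanced backlog $x$. That queue grows while the others drain. The total changes only after some queue has emptied, and it ends near
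$$J_n(x,s)=x+\sum_{i\ne n}\big(v_{n,i}s-x/N\big)^+ .\tag{7}$$
In the setting of (4), this equals $\max\{x,\ x/N+\rho_ns\}$. The term $\mathcal KF(y)$ is the scaled rate at which such jumps carry the backlog past level $y$. The three regimes arise as this rate is negligible against, comparable with, or dominant over ordinary diffusion.

### 3.3 Examples

**Example 1 (adding dispatchers).** Take two identical servers and $a=1/2$ in Definition 4. Every estimate then has infinite mean age.

| $M$ | $\kappa$ | $\gamma$ | Typical backlog | Mean delay at high load |
|---|---|---|---|---|
| 1 | 1 | $1/2$ | order $\epsilon^{-2}$ | infinite |
| 3 | 2 | $1$ | order $\epsilon^{-1}$ | infinite |
| 5 | 3 | $3/2$ | order $\epsilon^{-1}$ | asymptotically optimal |

**Example 2 (servers polled separately).** Suppose that shares are equal, that ages are independent across dispatchers, and that $\mathbb P(G^m_n>x)\le Cx^{-a}$ for all $m,n$. Then $\mathbb P(H>x)\le Cx^{-a\lceil\varphi M\rceil}$. Theorem 1 applies to every $\delta$-tilted policy once $a\lceil\varphi M\rceil>1$.

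**Example 3 (poorly connected dispatchers).** Let $\omega(K)<\varphi$. Then $H\le\max_{m\notin K}G^m$. If the ages outside $K$ are uniformly integrable, Theorem 1 applies with no moment condition on the dispatchers in $K$.

## 4 Discussion

### 4.1 Insights

**Stale dispatchers avoid each other.** Once one dispatcher is stuck on a server, the fresh dispatchers must choose that server less often. The next dispatcher to become stale inherits this bias. Lemma 4 shows that the probability of a common target follows the formula for sampling without replacement from the service capacity. In Example 1 with $M=3$, two long-stale dispatchers share a target with limiting probability $1/4$, whereas independent choices would give $1/2$.

**Balanced queues do not imply a backlog of the right order.** The imbalance is tight in all three regimes (Lemma 3). Yet for $\gamma<1$ the typical backlog is much larger than $1/\epsilon$. The imbalance created by an outage is repaired quickly, while the lost service is recovered only at rate $\epsilon$.

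**The backlog behaves like a maximum.** By (7), a short outage adds nothing to a large backlog. This explains the extreme-value form of (6). Under (4), $\psi(1)\to1$ as $N\to\infty$ with $\gamma$ fixed, so the limit law itself approaches the Fréchet law.

### 4.2 Limitations

We assume bounded arrivals and service, whereas [1] allows light tails. Necessity and the limit laws are proved only under Definition 4. They do not cover unequal loads, separate polling of servers, self-incremented estimates, or integer $\mu_{\min}/\ell$.

## 5 Proofs

### 5.1 Proof of Theorem 1

For a process $V$ and $r\in(0,1]$, define the envelope
$$V^{[r]}(t)=\sup_{i\ge0}\big(V(t-i)-ri\big).$$
The first lemma controls its tail. The second bounds the imbalance by the envelope of the critical age.

**Lemma 1.** *Let $V\ge0$ be stationary with $V(t+1)\le V(t)+1$. Then for $x>0$,*
$$\mathbb P(V^{[r]}>x)\le\frac6r\sum_{j\ge0}\mathbb P(V>2^{j-1}x).$$

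**Lemma 2.** *For a $\delta$-tilted policy satisfying (3), there are $\epsilon_0>0$ and $r\in(0,1]$ such that every steady state with $\epsilon\le\epsilon_0$ satisfies*
$$D(t)\le C\,H^{[r]}(t)+Y(t),\qquad\mathbb P(Y(t)>x)\le Ce^{-cx}.$$
*In the L-JSQ-Renewal model, the bound on $Y(t)$ also holds conditionally on all past and future refresh times.*

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

Integrating Lemma 1 over $x>y$ gives $\mathbb E(H^{[r]}-y)^+\le C\,\mathbb E(H-y/2)^+$. By Lemma 2, the variables $D^{(\epsilon)}$ are therefore uniformly integrable.

Let $f_k(0)=0$ and $f_k'(x)=2\min(x,k)$. Then $f_k(T(t))$ has bounded increments, and $f_k(x+d)\le f_k(x)+f_k'(x)d+d^2$. Take $x=T(t)$ and $d=Z(t)+U(t)$. The variable $Z(t)$ is independent of $T(t)$, and $(Z+U)^2\le Z^2+3BU$. Stationarity and (2) give
$$2\epsilon\,\mathbb E\min(T,k)\le\mathbb EZ^2+3B\epsilon+2\,\mathbb E[TU].$$
By (1) and (2), for every $y>0$,
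$$\mathbb E[TU]\le C\big((1+y)\epsilon+B\,\mathbb E(D-y)^+\big).$$
Let $k\to\infty$, then $\epsilon\downarrow0$, then $y\to\infty$. This proves the theorem. ∎

### 5.2 Unused service under renewal snapshots

From now on we work under Definition 4. The triple of queues, ages and targets is a Markov chain on a countable space.

**Lemma 3.** *For $\epsilon\le\epsilon_0$ a steady state exists, and every steady state satisfies*
$$\mathbb P(D>x)\le Cx^{-\gamma},\qquad\mathbb P(T>x)\le C\epsilon^{-1}x^{-\gamma}+Ce^{-c\epsilon x}.$$

*Proof.* See Appendix B. ∎

Averaging a stationary law over relabelings of the dispatchers preserves stationarity and the law of $(\mathbf Q,U)$. We may thus assume that the steady state is exchangeable in the dispatchers.

Fix a sequence along which $\epsilon\to0$ and $b\to\infty$. Limits in this subsection are taken along it. The key result identifies the backlog levels at which service is lost.

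**Proposition 1.** *Suppose that $T/b$ converges in distribution to a law $F$ on $[0,\infty)$. For every continuous $h$ with compact support in $(0,\infty)$,*
$$b^\gamma\,\mathbb E[U\,h(T/b)]\longrightarrow\Gamma\int_0^\infty h(y)\,\mathcal KF(y)\,dy .$$

Let $R^m=\min\{j\ge1:G^m(j)=0\}$ be the first refresh of dispatcher $m$ after slot $0$. Then $\mathbb P(R^m>j)=\overline G(j)$. With $L=\min_{m\le\kappa}R^m$, independence gives
$$\mathbb P\big(G^\kappa(0)=0,\ L>j\big)=\overline G(j)^{\kappa-1}\,\mathbb P(G=j)\sim ag^\kappa j^{-1-\gamma}.\tag{8}$$
We need to know where the stale dispatchers point, and what happens while they remain stale.

**Lemma 4.** *Fix a server $n$ and a bounded Lipschitz function $f$, and put $\pi_k=\prod_{i=0}^{k-1}\frac{\mu_n-i\ell}{(M-i)\ell}$. If $j\to\infty$ with $j=O(b)$, then*
$$\mathbb E\big[f(T(0)/b)\,\mathbf 1\{I_1(0)=\dots=I_\kappa(0)=n\}\ \big|\ G^\kappa(0)=0,\ L>j\big]-\pi_\kappa\,\mathbb Ef(T/b)\to0 .$$

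*Proof.* See Appendix C. ∎

**Lemma 5.** *Fix $0<s_0<\Lambda$, an integer $C_1\ge1$, and $h$ as in Proposition 1. Let $E=\{G^\kappa(0)=0,\ s_0b<L\le\Lambda b\}$, and write $x=T(0)/b$ and $s=L/b$. Conditionally on $E$,*
$$\frac1b\sum_{t=0}^{C_1L}U(t)\,h(T(t)/b)-\sum_{n\in\mathcal N^*}\mathbf 1\{I_1(0)=\dots=I_\kappa(0)=n\}\int_x^{J_n(x,s)}h(y)\,dy$$
*is uniformly bounded and tends to zero in probability.*

*Proof.* See Appendix D. ∎

*Proof of Proposition 1.* A *gap* is the set of slots from one refresh of a dispatcher up to, but excluding, its next refresh. Fix a small $s_0>0$ and an integer $C_1\ge1+1/r$, with $r$ from Lemma 2. An *outage* is a set of $\kappa$ gaps of distinct dispatchers whose intersection has more than $s_0b$ slots. If the intersection starts at $t_0$ and has length $L'$, the *shadow* of the outage is $[t_0,t_0+C_1L']$.

*Step 1: lost service lies in a shadow.* If $U(0)h(T(0)/b)\ne0$ and $b$ is large, then (1) gives $D(0)\ge cb$, with $c$ depending on $h$. Choose $s_0$ small enough. By Lemma 2, apart from an event of probability $O(e^{-cb})$, there is then an $i\ge0$ with $H(-i)>s_0b+ri$.

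The current gaps of the $\kappa$ oldest dispatchers at time $-i$ form an outage. It starts at $-i-H(-i)$, and its length exceeds $H(-i)$. Since $i<H(-i)/r$, its shadow contains slot $0$.

*Step 2: very long outages are negligible.* By stationarity and (8), the expected number of outages longer than $\Lambda b$ whose shadow contains $0$ is at most
$$\kappa\binom M\kappa\,\mathbb E\big[C_1L+1;\ G^\kappa(0)=0,\ L>\Lambda b\big]\le C(\Lambda b)^{-\gamma},$$
with $C$ independent of $\Lambda$.

*Step 3: overlapping shadows are negligible.* Let $\Xi$ count the outages of length at most $\Lambda b$ whose shadow contains $0$. All their gaps are longer than $s_0b$ and meet the window $[-C_1\Lambda b,0]$. The number of such gaps, and hence $\Xi$, is bounded independently of $b$.

For one dispatcher, the gap covering the left end of the window is this long with probability $O(b^{-a})$. At most $C_1\Lambda b$ further gaps begin in the window. Each successive gap is this long with probability $O(b^{-1-a})$, independently. So one dispatcher has at least $i$ long gaps meeting the window with probability $O(b^{-ia})$.

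The event $\Xi\ge2$ requires at least $\kappa+1$ long gaps in total. Since the refresh processes are independent,
$$\mathbb E[\Xi;\ \Xi\ge2]=O(b^{-(\kappa+1)a})=o(b^{-\gamma}).$$

*Step 4: summing over outages.* Steps 1–3 show that $\mathbb E[Uh(T/b)]$ and $\mathbb E[U(0)h(T(0)/b)\,\Xi]$ differ by at most $C(\Lambda b)^{-\gamma}+o(b^{-\gamma})$. Shift each outage so that it starts at $0$, and use exchangeability. This gives
$$\mathbb E[U(0)h(T(0)/b)\,\Xi]=\kappa\binom M\kappa\,\mathbb E\Big[\sum_{t=0}^{C_1L}U(t)h(T(t)/b);\ E\Big]+O(b^{-1-\gamma}).$$
The error comes from outages in which two gaps start at $0$. These have probability $O(b^{-2-\gamma})$ and contribute $O(b)$ each.

Consider the law of $(T(0)/b,L/b)$ restricted to $E\cap\{I_1(0)=\dots=I_\kappa(0)=n\}$ and multiplied by $b^{1+\gamma}$. By (8) and Lemma 4, it converges weakly to
$$ag^\kappa\pi_\kappa\,dF(x)\,(1+\gamma)s^{-2-\gamma}\,ds,\qquad s_0<s\le\Lambda .$$
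Also $a\kappa\binom M\kappa\pi_\kappa=\gamma\nu_n$. Applying Lemma 5 and then letting $\Lambda\to\infty$, we obtain
$$b^\gamma\,\mathbb E[Uh(T/b)]\to\gamma g^\kappa\sum_{n\in\mathcal N^*}\nu_n\int dF(x)\int_{s_0}^\infty(1+\gamma)s^{-2-\gamma}\int_x^{J_n(x,s)}h(y)\,dy\,ds .$$

For $y>x$, formula (7) shows that $J_n(x,s)>y$ exactly when $s>y\,\sigma_n(x/y)$. On the support of $h$, this threshold exceeds $s_0$ if $s_0$ was chosen small enough. Integrating over $s$ first therefore yields $(y\,\sigma_n(x/y))^{-1-\gamma}$. The definitions of $\psi$ and $\mathcal K$ complete the proof. ∎

### 5.3 Proof of Theorem 2

Existence is part of Lemma 3. Take a sequence as in (5) and set $b=x$. The growth condition gives $e^{-c\epsilon b}=o(\epsilon^{-1}b^{-\gamma})$ for every $c>0$. Hence Lemma 3 yields
$$\limsup\ \epsilon b^\gamma\,\mathbb P(T>yb)\le Cy^{-\gamma}\qquad(y>0).\tag{9}$$
In particular, $T/b\to0$ in probability. Proposition 1 applies with $F$ the point mass at zero, for which $\mathcal KF(y)=\gamma y^{-1-\gamma}$.

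Let $h$ be $C^1$ with compact support in $(0,\infty)$, and let $\widehat h$ be a primitive of $h$. The mean increment of $\widehat h(T/b)$ is zero, so Taylor's formula gives
$$\epsilon\,\mathbb Eh(T/b)=\mathbb E[Uh(T/b)]+O\big(b^{-1}\,\mathbb P(T>cb)\big).$$
The error is $o(b^{-\gamma})$, by (9) and $\epsilon b\to\infty$. Thus
$$\epsilon b^\gamma\,\mathbb Eh(T/b)\to\Gamma\int_0^\infty h(y)\,\gamma y^{-1-\gamma}\,dy .$$
Approximate the indicator of $(1,\Lambda]$ from above and below, and use (9) to let $\Lambda\to\infty$. This proves (5).

Since (5) holds along every admissible sequence, there is $\epsilon_1>0$ with the following property. For each $\epsilon<\epsilon_1$, we have $\mathbb P(T>x)\ge\Gamma/(2\epsilon x^\gamma)$ for all large $x$. Hence $\mathbb ET=\infty$ if $\gamma\le1$. If $\gamma>1$, then $H$ has a fixed law with finite mean, and Theorem 1 applies. ∎

### 5.4 Proof of Theorem 3

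The imbalance $D$ is tight by Lemma 3, so it suffices to treat $T/b$. Put
$$\alpha=\lim\frac{\zeta}{2\epsilon b},\qquad\chi=\lim\frac{\Gamma}{\epsilon b^\gamma}.$$
The pair $(\alpha,\chi)$ equals $(\zeta/2,0)$, $(\zeta/2,\Gamma)$ and $(0,1)$ in cases (a), (b) and (c), respectively.

*The limit equation.* By (2), $W_\epsilon(\cdot)=\epsilon^{-1}\mathbb E[U;\ T/b\in\cdot\,]$ is a probability measure. By (1) and Lemma 3, both $W_\epsilon$ and the law of $T/b$ are tight. Take a subsequence along which they converge to $W$ and $F$.

Let $h(y)=e^{-\theta y}$ with $\theta>0$. Expand the increment of $\widehat h(T/b)$ to second order, and use $\mathbb E|(Z+U)^2-Z^2|\le3B\epsilon$. This gives
$$\int h\,dW_\epsilon=\mathbb Eh(T/b)-\frac{\mathbb EZ^2}{2\epsilon b}\,\mathbb Eh'(T/b)+O\Big(\frac1b+\frac1{\epsilon b^2}\Big).$$
In the limit, $\int e^{-\theta y}\,dW=(1+\alpha\theta)\int e^{-\theta y}\,dF$. So $F$ is the convolution of $W$ with the exponential law of mean $\alpha$, and $F=W$ if $\alpha=0$.

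By Proposition 1, $W$ has density $\chi\,\mathcal KF$ on $(0,\infty)$. If $\chi=0$, then $W$ is the point mass at zero, which proves (a).

Now let $\chi>0$. The function $\mathcal KF$ is integrable and is at least $\gamma y^{-1-\gamma}F(0)$, so $F(0)=0$. In both remaining cases $F$ has no atoms, so $\mathcal KF$ is continuous on $(0,\infty)$. The convolution relation gives $F(y)+\alpha F'(y)=W([0,y])$. Hence $F$ has the stated smoothness, and
$$\alpha F''+F'=\chi\,\mathcal KF.\tag{10}$$

*Uniqueness.* Let $\Delta$ be the difference of two distribution functions that vanish at $0$ and solve (10). By Fubini's theorem and $\psi(0)=1$,
$$\alpha\Delta''(y)+\Delta'(y)=\chi\gamma y^{-1-\gamma}\Big(\Delta(y)+\int_0^1\big(\Delta(y)-\Delta(uy)\big)\,d\psi(u)\Big).$$
The function $\Delta$ vanishes at $0$ and at infinity. At a positive global maximum, the left side would be nonpositive and the right side positive. Thus $\Delta\le0$, and by symmetry $\Delta=0$. All subsequential limits coincide, which proves convergence in (b) and (c).

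*Formulas in case (c).* Since $1\le\psi\le\psi(1)$,
$$\gamma y^{-1-\gamma}F(y)\le F'(y)\le\psi(1)\gamma y^{-1-\gamma}F(y).$$
Hence $F(y)e^{y^{-\gamma}}$ is nondecreasing and $F(y)e^{\psi(1)y^{-\gamma}}$ is nonincreasing. Both tend to $1$ at infinity, which gives the bounds in (6).

Finally, multiply $F'=\mathcal KF$ by $y^{-(j-1)\gamma}$ and integrate. Tonelli's theorem and the substitution $u=x/y$ give
$$\mathbb EX^{-(j-1)\gamma}=\mathbb EX^{-j\gamma}\cdot\gamma\int_0^1u^{j\gamma-1}\psi(u)\,du .$$
The moment formula follows by induction. ∎

## 6 Conclusion

With bounded arrivals and service, uniform integrability of one quantile of the ages suffices for heavy-traffic delay optimality of $\delta$-tilted LED policies. In the L-JSQ-Renewal model this condition is also necessary, and the exponent $\kappa a$ determines the tail index, the scale and the type of limit law of the backlog. A natural next problem is to find the exact threshold and limit laws when servers are polled separately, so that a dispatcher can have fresh and stale estimates at the same time.

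## Appendix

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $V(-i)>x+ri$. Choose $j\ge0$ such that $y:=2^jx\le x+ri<2y$. Then $i<2y/r$ and $V(-i)>y$.

Since $V$ rises by at most one per slot, $V>y/2$ on the $d=\lfloor y/2\rfloor+1$ consecutive slots ending at $-i$. One of these slots belongs to the grid $0,-d,-2d,\dots$, and it is among the first $4/r+2\le6/r$ grid points. A union bound over these points and over $j$ gives the result. ∎

*Proof of Lemma 2.* Fix $t$ and let $K=\{m:G^m>H\}$. By Definition 3, $\omega(K)<\varphi$.

For $m\notin K$, Definition 2, the bound (3) and $\|\beta^m\|_1\le2$ give
$$\langle\beta^m,\mathbf Q\rangle\le-\delta\operatorname{rng}(\mathbf Q)+4BH .$$
For every $m$,
$$\langle\beta^m,\mathbf Q\rangle\le\max_nQ_n-\sum_n\frac{\mu_n}{\mu}Q_n\le(1-\delta_0)\operatorname{rng}(\mathbf Q).$$
Let $\theta$ be the minimum of $\delta-(1+\delta-\delta_0)\omega(K')$ over the finitely many sets $K'$ with $\omega(K')<\varphi$. Then $\theta\in(0,1]$ and
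$$\sum_m\omega_m\langle\beta^m,\mathbf Q\rangle\le-\theta\operatorname{rng}(\mathbf Q)+4BH .$$

Put $\xi_n=A_n-S_n$. Its conditional mean is $\lambda\sum_m\omega_m\beta^m_n-\epsilon\mu_n/\mu$. Each $\beta^m$ sums to zero, and $D\le\sqrt N\operatorname{rng}(\mathbf Q)$. For $\epsilon\le\epsilon_0:=\mu\theta/4$ it follows that
$$\mathbb E[\langle\mathbf Q_\perp,\xi\rangle\mid\mathcal F_t]\le-(\lambda\theta-\epsilon)\operatorname{rng}(\mathbf Q)+4\mu BH\le-\frac{\mu\theta}{2\sqrt N}D+4\mu BH .$$

Taking positive parts does not increase any absolute difference between coordinates, so it does not increase the perpendicular norm. Thus, when $D(t)>0$,
$$D(t+1)\le\|\mathbf Q_\perp+\xi_\perp\|\le D(t)+\frac{\langle\mathbf Q_\perp,\xi\rangle+2B^2}{D(t)} .$$
There are therefore constants $C_0\ge\eta>0$ such that
$$\mathbb E[D(t+1)-D(t)\mid\mathcal F_t]\le-2\eta\qquad\text{whenever }D(t)\ge C_0(H(t)+1).$$

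Let $d(t)$ be the increment of $D$ in slot $t$ minus its conditional mean, so that $|d(t)|\le4B$. Put
$$Y_0(t)=\sup_{i\ge0}\Big(\sum_{u=t-i}^{t-1}d(u)-\eta i\Big).$$
Azuma's inequality gives
$$\mathbb P(Y_0(t)>x)\le\sum_{i\ge1}\exp\Big(-\frac{(x+\eta i)^2}{32B^2i}\Big)\le Ce^{-cx}.$$

Let $t_*\le t$ be the last time at which $D<C_0(H+1)$. It exists almost surely. Otherwise $D(t-i)\ge\eta i-Y_0(t)$ for every $i$, which has probability zero by stationarity. Summing the increments from $t_*$ to $t$ yields
$$D(t)\le C_0H(t_*)-\eta(t-t_*)+C_0+2B+\eta+Y_0(t).$$
This is the claim, with $r=\eta/C_0$ and $Y=Y_0+C_0+2B+\eta$.

Under Definition 4, the arrivals and service of slot $t$ remain independent of $\mathcal F_t$ after all refresh times are added to it. The same proof then gives the conditional bound. ∎

### B Proof of Lemma 3

The ages form an autonomous Markov chain, which is irreducible because $\tau$ is aperiodic. In any steady state they are therefore independent stationary age processes. Thus $\mathbb P(H>x)\le Cx^{-\gamma}$, and Lemmas 1 and 2 give the bound on $D$.

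By (2) and the negative drift of $Z$, one expects service to be lost repeatedly. Indeed, on the event that no slot before $0$ has unused service, $T(-i)\ge-\sum_{u=-i}^{-1}Z(u)\to\infty$, and this has probability zero by stationarity. Applying (1) at the last such slot gives
$$T(0)\le C+\sup_{i\ge0}\big(CD(-i)-\epsilon i/2\big)+\sup_{i\ge0}\sum_{u=-i}^{-1}\big(Z(u)+\epsilon/2\big).$$
Apply Lemma 1 to $D/(2B)$ with slope proportional to $\epsilon$. It bounds the tail of the first supremum by $C\epsilon^{-1}x^{-\gamma}$.

Hoeffding's lemma gives $\mathbb E\exp\{\epsilon(Z+\epsilon/2)/B^2\}\le1$. The maximal inequality for nonnegative supermartingales, applied to the reversed i.i.d. sequence, then bounds the tail of the second supremum by $e^{-\epsilon x/B^2}$.

For existence, start at time $0$ with empty queues, zero estimates and stationary ages. The proof of Lemma 2 applies with $t_*\ge0$, so $\{D(t):t\ge0\}$ is tight. Since $T(t)\ge0$, we have $\sum_{u<t}\mathbb EU(u)\ge\epsilon t$. Hence the time average of $\mathbb P(U(u)>0)$ is at least $\epsilon/B$.

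Choose $y$ so that, at every time, the probability that $D$ or some age exceeds $y$ is below $\epsilon/(2B)$. By (1), the finite set of states with $T\le C(1+y)$ and all ages at most $y$ has time-averaged probability at least $\epsilon/(2B)$. The chain therefore has a positive recurrent state, and so a stationary law. ∎

### C Proof of Lemma 4

We first show that fewer than $\kappa$ dispatchers cannot disturb the system.

**Claim 1.** *Let $\mathbb P'$ be the steady-state law conditioned on a positive-probability event determined by the refresh times of at most $\kappa-1$ specified dispatchers. Uniformly over such events and over $t_0$, we have $\mathbb P'(D(t_0)>x)\le Cx^{-a}$, and*
$$\frac1w\,\mathbb E'\Big[\max_{t_0\le t\le t_0+w}\|\mathbf Q(t)-\mathbf Q(t_0)\|+\sum_{t=t_0}^{t_0+w-1}U(t)\Big]\to0\qquad\text{as }w\to\infty,\ \epsilon\to0 .$$

*Proof.* The $\kappa$-th largest age is at most the largest age among the unspecified dispatchers, whose refresh processes are unaffected by the conditioning. Lemma 1 and the conditional form of Lemma 2 give the tail bound.

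Since $D$ has bounded increments, applying this bound on a grid of spacing a small multiple of $w$ shows that the maximum of $D$ over the window is $o(w)$ in probability. The partial sums of $Z$ over the window are also $o(w)$ in probability. If $t$ is the last slot of the window with $U(t)>0$, then (1) gives
$$\sum_{u=t_0}^tU(u)=T(t+1)-T(t_0)-\sum_{u=t_0}^tZ(u)\le C(1+D(t))+\Big|\sum_{u=t_0}^tZ(u)\Big| .$$
So the unused service is $o(w)$ in probability. The same follows for the change in $T$, and then for the change in $\mathbf Q$. All these quantities are at most $Cw$, which gives convergence in mean. ∎

For $0\le k\le\kappa$ define
$$O_k(j)=\{R^1>j,\dots,R^k>j\},\qquad\Phi_k(t)=f(T(t)/b)\,\mathbf 1\{I_1(t)=\dots=I_k(t)=n\}.$$
We prove the following two statements for $0\le k\le\kappa-1$ and for every choice of $j\to\infty$ with $j=O(b)$:
$$(\mathrm A_k)\qquad\mathbb E[\Phi_k(0)\mid O_k(j)]-\pi_k\,\mathbb Ef(T/b)\to0,$$
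$$(\mathrm B_k)\qquad\mathbb E[\Phi_{k+1}(0)\mid O_k(j),\,G^{k+1}(0)=0]-\pi_{k+1}\,\mathbb Ef(T/b)\to0 .$$
A gap beginning at $0$ is independent of the past and of the other refresh processes. So adding the condition $R^{k+1}>j$ does not change the expectation in $(\mathrm B_k)$. In particular, $(\mathrm B_{\kappa-1})$ is Lemma 4. Statement $(\mathrm A_0)$ is trivial.

**$(\mathrm A_k)$ implies $(\mathrm B_k)$.** Let $\mathbb E'$ denote expectation given $O_k(j)$, and fix an integer $i$. The event $O_k(j)$ says that dispatchers $1,\dots,k$ do not refresh in slots $1,\dots,j$. Its intersection with its own shift by $i$ has probability $\overline G(j+|i|)^k\sim\overline G(j)^k$. This has two consequences:

1. Shifting a uniformly bounded random variable by $i$ slots changes its $\mathbb E'$-mean by $o(1)$.
2. $\mathbb E'|\Phi_k(i)-\Phi_k(0)|\to0$. Indeed, the first $k$ targets agree at these two times with probability tending to one, and $|T(i)-T(0)|\le B|i|$.

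Fix $w<j$. The queue dynamics and the exchangeability of dispatchers $k+1,\dots,M$ give
$$\mathbb E'\Big[\Phi_k(0)\Big(Q_n(w)-Q_n(0)-\sum_{t=0}^{w-1}U_n(t)\Big)\Big]=\sum_{t=0}^{w-1}\mathbb E'\Big[\Phi_k(0)\Big(\frac\lambda M\big(k+(M-k)\mathbf 1\{I_{k+1}(t)=n\}\big)-\mu_n\Big)\Big].$$
By the two consequences, each summand on the right equals
$$(k\ell-\mu_n)\,\mathbb E'\Phi_k(0)+(M-k)\ell\;\mathbb E'\Phi_{k+1}(0)+o(1).$$
Divide by $w$, take the limit along the sequence, and then let $w\to\infty$. The left side vanishes by Claim 1. Using $(\mathrm A_k)$, we obtain
$$\mathbb E'\Phi_{k+1}(0)-\pi_{k+1}\,\mathbb Ef(T/b)\to0.\tag{11}$$

It remains to pass from an arbitrary slot to a refresh slot. On $\{G^{k+1}(0)=i\}$, dispatcher $k+1$ chose its target at time $-i$. For fixed $i\ge0$, the same two consequences give
$$\begin{aligned}\mathbb E'[\Phi_{k+1}(0);\,G^{k+1}(0)=i]&=\mathbb E'[\Phi_{k+1}(0);\,G^{k+1}(0)=0,\ R^{k+1}>i]+o(1)\\&=\mathbb P(G=i)\;\mathbb E'[\Phi_{k+1}(0)\mid G^{k+1}(0)=0]+o(1).\end{aligned}$$
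The error is at most $2\|f\|_\infty\mathbb P(G=i)$, so we may sum over $i$. Together with (11), this proves $(\mathrm B_k)$.

**$(\mathrm B_k)$ implies $(\mathrm A_{k+1})$ when $k+1\le\kappa-1$.** Given $O_{k+1}(j)$, the ages of the first $k+1$ dispatchers at time $0$ are i.i.d., with mass $\mathbb P(G=j+i)/\overline G(j)$ at $i\ge0$. They are distinct with probability tending to one, and they are tight after division by $b$.

For $m\le k+1$ and $0\le i\le\Lambda b$, let $E_{m,i}$ be the event that dispatcher $m$ refreshes at $-i$ and none of $1,\dots,k+1$ refreshes in $(-i,j]$. These events partition $O_{k+1}(j)$, apart from ties and from the event that the smallest of these ages exceeds $\Lambda b$.

On $E_{m,i}$, the first $k+1$ targets agree at times $-i$ and $0$. By Claim 1, applied to the window $[-\Lambda b,0]$, replacing $\Phi_{k+1}(0)$ by $\Phi_{k+1}(-i)$ on each $E_{m,i}$ changes the conditional mean given $O_{k+1}(j)$ by $o(1)$.

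By stationarity and exchangeability, $\mathbb E[\Phi_{k+1}(-i)\mid E_{m,i}]$ is the conditional expectation in $(\mathrm B_k)$ with $j+i$ in place of $j$. Since $(\mathrm B_k)$ holds for every admissible choice of $j$, it holds uniformly over $i\le\Lambda b$. Averaging over $(m,i)$ and letting $\Lambda\to\infty$ proves $(\mathrm A_{k+1})$. ∎

### D Proof of Lemma 5

Boundedness is immediate. Both terms vanish when $x$ exceeds a large constant, so we restrict attention to bounded $x$.

*The initial state is balanced.* Condition on $G^\kappa(0)=0$ and on the values of $R^1,\dots,R^\kappa$. The condition on $R^\kappa$ does not affect $\mathbf Q(0)$. The event $G^\kappa(0)=0$ has probability $1/\mathbb E\tau$, independently of the other refresh processes. Claim 1 thus gives $\mathbb P(D(0)>y\mid E)\le Cy^{-a}$.

*The fluid equations.* Call dispatcher $m\le\kappa$ *stuck* before time $R^m$, and call all other dispatchers *free*. A fresh gap exceeds any fixed positive multiple of $b$ with probability $O(b^{-1-a})$, and only $O(b)$ gaps begin in $[0,C_1\Lambda b]$. The gaps of dispatchers $m>\kappa$ that cover slot $0$ have a fixed law. Hence the largest age of a free dispatcher on this interval is $o(b)$ in probability. Its target is then within $o(b)$ of the shortest queue.

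Given $E$, the arrivals and service from slot $0$ onward are still i.i.d. The centered cumulative arrivals and service at each queue are martingales with bounded increments, so they too are $o(b)$.

Scale time and space by $b$. The paths are uniformly Lipschitz. Along subsequences they converge in distribution, jointly with $x$, $s$, the initial targets and the values $R^m/b\in[0,\infty]$. Every limit has $\mathbf q(0)=(x/N)\mathbf 1$ and satisfies, almost everywhere,
$$\dot q_n=p_n+z_n-\mu_n+u_n,\qquad q_n\ge0.\tag{12}$$
The terms are as follows:

- $p_n$ is $\ell$ times the number of dispatchers stuck on $n$.
- The free rates $z_n\ge0$ sum to $\mu-\sum_np_n$, and $z_n=0$ unless $q_n$ is minimal.
- The rates of unused service satisfy $u_n\ge0$, and $u_n=0$ unless $q_n=0$.

Write $q_\Sigma=\sum_nq_n$. Then $\dot q_\Sigma=\sum_nu_n$, so the weighted sum in Lemma 5 converges to
$$\int_0^{C_1s}h(q_\Sigma)\sum_nu_n\,dt=\int_x^{q_\Sigma(C_1s)}h(y)\,dy.\tag{13}$$

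*During the outage.* On $[0,s)$ the vector $\mathbf p$ is constant. Two solutions of (12) with the same data satisfy
$$\tfrac12\tfrac{d}{dt}\|\mathbf q-\hat{\mathbf q}\|^2=\langle\mathbf q-\hat{\mathbf q},\mathbf z-\hat{\mathbf z}\rangle+\langle\mathbf q-\hat{\mathbf q},\mathbf u-\hat{\mathbf u}\rangle\le0 .$$
The first term is nonpositive because $\mathbf z$ and $\hat{\mathbf z}$ have equal totals and are supported on the minimal coordinates of $\mathbf q$ and $\hat{\mathbf q}$. The second is nonpositive because $\langle\mathbf q,\mathbf u\rangle=\langle\hat{\mathbf q},\hat{\mathbf u}\rangle=0$. The solution is therefore unique, and it suffices to exhibit it.

Unless all $\kappa$ dispatchers are stuck on one server of $\mathcal N^*$, we have $p_n\le\mu_n$ for every $n$. Then $z_n=\mu_n-p_n$ and $\mathbf u=0$ give a constant solution, so $q_\Sigma(s)=x$.

If all are stuck on $n\in\mathcal N^*$, take $z_n=u_n=0$ and $q_n(t)=x/N+\rho_nt$. For $i\ne n$ take
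$$q_i(t)=(x/N-v_{n,i}t)^+,\qquad z_i=\mu_i-v_{n,i},\qquad u_i=v_{n,i}\mathbf 1\{q_i=0\}.$$
These free rates sum to $(M-\kappa)\ell$. Also $z_i>0$ only if $v_{n,i}=v_n$, in which case $q_i$ is minimal. So this is the solution, and $q_\Sigma(s)=J_n(x,s)$.

*After the outage.* For $t>s$, at most $\kappa-1$ dispatchers are stuck. Consider a time at which (12) holds, and let $\mathcal S$ be the set of empty queues. Their derivatives vanish, since they are at a minimum.

If $\mathcal S$ were nonempty and not the whole set, it would receive all the free traffic. Then
$$0=\sum_{n\in\mathcal S}\dot q_n\ge\big(\mu-(\kappa-1)\ell\big)-(\mu-\mu_{\min})>0,$$
which is impossible. If $\mathcal S$ is empty, then $\mathbf u=0$. If it is the whole set, then $\sum_nu_n=\dot q_\Sigma=0$.

Thus $q_\Sigma(C_1s)=q_\Sigma(s)$ in every subsequential limit. Substituting this value into (13) proves the lemma. ∎
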